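# Trees Against Checker-Boards: A Counterexample and a Sharp Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Hamze and de Freitas (2004) asserts that splitting a Markov random field (MRF) into two trees never gives a larger maximal correlation than splitting it as a checker-board: $\gamma_{TS}\le\gamma_{CB}$. We show that this assertion is false, so it has no proof at full strength. It fails for binary variables on the $2\times2$ grid, and $\gamma_{TS}/\gamma_{CB}$ can be arbitrarily large. We then prove, in a few lines, a replacement that holds for all positive potentials:

$$\frac1{1-\gamma_{TS}}\le\frac1{1-\gamma_{CB}}+\frac12 .$$

The constant $\frac12$ is optimal. We also recover the original inequality for attractive fields, and give a short proof of the companion theorem on mutual information at full strength.

## 1 INTRODUCTION

A grid MRF can be simulated by dividing its nodes into two blocks and drawing each block in turn given the other. The checker-board (CB) sampler uses the two colour classes of the grid. The tree sampler (TS) of Hamze and de Freitas (2004) uses two trees. Their Theorem 1 states that TS has the smaller maximal correlation between blocks, and their Theorem 2 states the same for mutual information.

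Blocking is known to slow some Gaussian Gibbs samplers (Liu, Wong and Kong 1994, Roberts and Sahu 1997), and one blocked sampler need not inherit a spectral gap from another (Mak and Hobert 2026). Extra updates can also delay mixing for colourings (Holroyd 2011). In the positive direction, arbitrary block dynamics can be compared with checker-board dynamics up to a multiplicative factor (Blanca, Caputo, Sinclair and Vigoda 2017). For monotone systems, censoring inequalities give comparisons without loss (Peres and Winkler 2013, Fill and Kahn 2013).

This paper shows that the maximal correlation theorem is false, and determines the worst-case additive loss in relaxation time. We know of no earlier source for either result. All proofs are self-contained.

## 2 TWO-BLOCK SAMPLING FOR MRFS

### 2.1 MODEL SPECIFICATION

Let $\mathcal G(\mathcal V,\mathcal E)$ be a finite bipartite graph, such as a grid, with nonempty colour classes $V_1,V_2$. Each node carries a variable with finitely many states, at least two. With the observations held fixed, the target distribution is

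$$\pi(x)=\frac1Z\prod_{i\in\mathcal V}\phi_i(x_i)\prod_{(i,j)\in\mathcal E}\psi_{ij}(x_i,x_j),$$

where all potentials are strictly positive. Expectations, inner products and norms refer to $\pi$. We write $X_S=(X_i)_{i\in S}$, and $X_{-i}$ for all variables other than $X_i$. Since every edge joins $V_1$ to $V_2$, *the variables of either colour are independent given those of the other colour.*

### 2.2 SAMPLING SCHEMES

CB alternately redraws $X_{V_1}$ and $X_{V_2}$ from their conditional distributions. TS does the same with another partition $(W_1,W_2)$. In our counterexamples $W_1$ and $W_2$ are trees. Our positive results allow any partition into two nonempty sets.

The maximal correlation of two random vectors is

$$\gamma(U,U')=\max_{f,g}\,corr\big(f(U),g(U')\big)=\max_{\mathbb Ef=0,\ \|f\|=1}\big\|\mathbb E[f(U)\mid U']\big\| .$$

Put $\gamma_{CB}=\gamma(X_{V_1},X_{V_2})$ and $\gamma_{TS}=\gamma(X_{W_1},X_{W_2})$. Both are less than 1, because $\pi>0$ and a function of one block that agrees everywhere with a function of the other is constant.

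A two-block sampler converges at rate $\gamma^2$ per sweep (Liu et al. 1994). Hence

$$\tau=\frac1{1-\gamma}$$

is its relaxation time, measured in block updates.

## 3 THEORETICAL COMPARISON

Theorem 1 of Hamze and de Freitas (2004) is the assertion

$$\gamma_{TS}\le\gamma_{CB}.\tag{1}$$

Their argument treats the $2\times2$ grid with edges $12,13,24,34$ and partitions

$$V_1=\{1,4\},\quad V_2=\{2,3\},\qquad W_1=\{1,2\},\quad W_2=\{3,4\}.$$

It compares the two transition kernels one conditional at a time, and infers an ordering of the norms of the complete operators. The next theorem shows that this inference fails on that same graph. For $w>0$ and $M>1$, consider the Ising model

$$\pi(x)=\frac1Z\,w^{x_1+x_2}\,M^{\,3(x_1x_3+x_2x_4+x_3x_4-x_1x_2)-2(x_3+x_4)},\qquad x\in\{0,1\}^4.\tag{2}$$

**Theorem 1** *For the model (2) with $w$ fixed,*

$$\lim_{M\to\infty}\gamma_{CB}=\frac1{1+w}<\frac1{\sqrt{1+2w}}\le\liminf_{M\to\infty}\gamma_{TS}.$$

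*In particular (1) is false, and $\gamma_{TS}/\gamma_{CB}$ is unbounded as $w$ and $M$ vary.*

**Proof:** In the appendix.

The intuition is as follows. For large $M$, the all-zero state is a trap that is left by switching on $x_1$ or $x_2$. A CB sweep makes two separate attempts, and both fail with probability about $1/(1+w)^2$. TS draws $(x_1,x_2)$ jointly. The value $(1,1)$ is almost forbidden, so TS stays in the trap with the larger probability $1/(1+2w)$.

Hamze and de Freitas write their model with one interaction potential $\psi$ and one observation potential $\phi(x_i,y_i)$. Neither this restriction nor a larger grid restores (1).

**Proposition 1** *Take any grid and any two-tree partition that splits some unit square into two opposite edges, as interlocking combs do. Then (1) fails for a five-state model with the same ferromagnetic Potts potential on every edge, a common positive observation potential, and suitable observations in $\{1,\dots,5\}$.*

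**Proof:** In the appendix.

To see what is true in general, we need one classical fact about a pair of projections. It is the variance form of the convergence rate of a two-block random scan; see, for example, Qin and Jones (2022).

**Lemma 1** *For every function $h$ of $X$,*

$$(1-\gamma_{CB})\,var(h)\le\sum_{k=1}^2\mathbb E\,var(h\mid X_{V_k}).$$

**Proof:** In the appendix.

Now let $f$ be a function of one tree and $g$ a function of the other. Given either colour class, $f$ and $g$ are independent, so *their sum and their difference have the same conditional variance.* Applying Lemma 1 to the sum gives the corrected theorem.

**Theorem 2** *For every MRF of Section 2.1 and every partition $(W_1,W_2)$,*

$$\tau_{TS}\le\tau_{CB}+\frac12,\qquad\text{equivalently}\qquad\gamma_{TS}\le\frac{1+\gamma_{CB}}{3-\gamma_{CB}}.$$

*The constant $\frac12$ cannot be lowered, even for binary variables and two trees on the $2\times2$ grid.*

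**Proof:** In the appendix.

Assertion (1) is this statement with $0$ in place of $\frac12$. That stronger form does hold for an important class of models. Call the MRF *attractive* if the states of each node can be totally ordered so that, on every edge,

$$\psi_{ij}(a,b)\,\psi_{ij}(a',b')\ge\psi_{ij}(a,b')\,\psi_{ij}(a',b)\qquad(a<a',\ b<b').\tag{3}$$

Ferromagnetic Ising models with arbitrary observation potentials are attractive. So are antiferromagnetic ones, after reversing the order on $V_2$.

**Theorem 3** *If the MRF is attractive, then $\gamma_{TS}\le\gamma_{CB}$ for every partition $(W_1,W_2)$.*

**Proof:** In the appendix.

The method is the censoring of Peres and Winkler (2013), who used it to compare checker-board and other single-site scans. We use the inner-product form due to Fill and Kahn (2013). What we add is that TS can be censored to CB with no loss in the number of block updates.

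Finally, Theorem 2 of Hamze and de Freitas (2004) needs no correction. Their idea, that conditioning reduces entropy, can be applied directly to $\pi$. This removes the transition kernels from the argument and covers all bipartite graphs at once.

**Theorem 4** *For every MRF of Section 2.1 and every partition $(W_1,W_2)$, the mutual informations satisfy*

$$I(X_{W_1};X_{W_2})\le I(X_{V_1};X_{V_2}).$$

**Proof:** In the appendix.

## 4 NUMERICAL EXAMPLE

For a concrete counterexample, take $w=1$ and $M=10^4$ in (2). The appendix verifies by hand that

$$\gamma_{CB}<0.52,\qquad\gamma_{TS}>0.57 .$$

As $M\to\infty$, $\gamma_{CB}$ tends to $0.5$ and our lower bound on $\gamma_{TS}$ tends to $1/\sqrt3\approx0.577$. This is close to the ceiling of $0.6$ given by Theorem 2.

## 5 CONCLUSION

Tree sampling does not always have smaller maximal correlation than checker-board sampling. It does for attractive fields, and its mutual information is never larger. For general potentials its relaxation time exceeds that of the checker-board by at most half a block update, and this bound is sharp. These worst-case results are consistent with the gains that Hamze and de Freitas observed experimentally.

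## APPENDIX: PROOFS

We use a standard description of maximal correlation (Witsenhausen 1975). If $(U,U')$ has law $p$, then $\gamma(U,U')$ is the second singular value of the matrix

$$N_{uv}=\frac{p(u,v)}{\sqrt{p(u)p(v)}}.\tag{4}$$

Indeed, $\mathbb E[f(U)g(U')]$ is the bilinear form of $N$ at the vectors $f(u)\sqrt{p(u)}$ and $g(v)\sqrt{p(v)}$. Constant functions give a singular pair with value 1, which is the largest by Cauchy–Schwarz. Centred functions give its orthogonal complement.

**Proof of Theorem 1:** Tabulate the weights $Z\pi(x)$ with rows $(x_1,x_4)$ and columns $(x_2,x_3)$, both in the order $00,10,01,11$:

$$P=\begin{pmatrix}
1&w&M^{-2}&wM^{-2}\\
w&w^2M^{-3}&wM&w^2M^{-2}\\
M^{-2}&wM&M^{-1}&wM^2\\
wM^{-2}&w^2M^{-2}&wM^2&w^2M^2
\end{pmatrix}.$$

This matrix is symmetric. As $M\to\infty$, its row sums satisfy

$$r_1\sim1+w,\qquad r_2\sim wM,\qquad r_3\sim wM^2,\qquad r_4\sim w(1+w)M^2.$$

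With $t=1/(1+w)$, the matrix $N_{uv}=P_{uv}/\sqrt{r_ur_v}$ therefore converges to

$$N_\infty=\begin{pmatrix}t&0&0&0\\0&0&0&0\\0&0&0&\sqrt t\\0&0&\sqrt t&1-t\end{pmatrix}.$$

The eigenvalues of $N_\infty$ are $1,t,-t,0$. Singular values are continuous, so $\gamma_{CB}\to t$.

For TS, consider the events $\{x_1=x_2=0\}$ and $\{x_3=x_4=0\}$. Their weights are

$$a=1+M^{-1}+2M^{-2},\qquad b=1+2w+w^2M^{-3},$$

and their intersection has weight 1. Since $Z\to\infty$, we have $ab<Z$ for large $M$. The correlation of the two indicators then gives

$$\gamma_{TS}\ge\frac{1-ab/Z}{\sqrt{ab\,(1-a/Z)(1-b/Z)}}\ge\frac{1-ab/Z}{\sqrt{ab}}\longrightarrow\frac1{\sqrt{1+2w}}.\tag{5}$$

Finally, $(1+w)/\sqrt{1+2w}$ exceeds 1 and is unbounded as $w\to\infty$. ∎

**Verification of the numerical example:** Let $w=1$ and $M=10^4$. Then $N_{12}=N_{21}<0.008$ and $N_{23}=N_{32}<0.01$. Every other entry of $N$ is within $10^{-4}$ of its limit. The symmetric matrix $N-N_\infty$ thus has absolute row sums below $0.02$, and hence operator norm below $0.02$. Singular values move by at most this norm, so $\gamma_{CB}<0.52$. Also $ab<3.001$ and $Z>10^8$, so (5) gives $\gamma_{TS}>0.57$. ∎

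**Proof of Proposition 1:** Fix $w$ and $M$ for which (2) violates (1). Number the given square so that both partitions restrict to those of Section 3, up to the names of the blocks. Let $\psi(z,z')$ equal $M^3$ if $z=z'$ and $1$ otherwise. Observe $y_i=i$ on the square and $y_j=5$ elsewhere. Encode the bit $x_i$ by a state $z_i$, and define $\phi$ on those states, as follows.

| node $i$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $z_i$ when $x_i=0$ | 1 | 3 | 4 | 3 |
| $z_i$ when $x_i=1$ | 2 | 1 | 2 | 2 |
| $\phi(z_i,i)$ | $w^{x_1}$ | $w^{x_2}$ | $M^{-2x_3}$ | $M^{x_4}$ |

Set $\phi(5,5)=1$, and let all remaining values of $\phi$ equal $\delta>0$. Call the resulting distribution $\pi_\delta$.

In an encoded configuration, the number of edges of the square with equal endpoints is

$$x_1x_3+x_3x_4+(1-x_2)(1-x_4)+(1-x_1)x_2=(x_1x_3+x_2x_4+x_3x_4-x_1x_2)+1-x_4 .$$

Hence, as $\delta\to0$, $\pi_\delta$ tends to a distribution $\pi_0$ that is a relabelled copy of (2) on the square, with all other nodes fixed at state 5.

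It remains to check that the maximal correlations converge. For either partition, let $u,u'$ be configurations of the first block and $v,v'$ configurations of the second. Potentials within a block cancel in the cross-ratio, so

$$\pi_\delta(u,v)\,\pi_\delta(u',v')\le K\,\pi_\delta(u,v')\,\pi_\delta(u',v),\qquad K=M^{6|\mathcal E|}.$$

Summing over $u',v'$ gives $\pi_\delta(u,v)\le K\pi_\delta(u)\pi_\delta(v)$. The entry (4) is therefore at most $K\sqrt{\pi_\delta(u)\pi_\delta(v)}$, and it tends to zero if $u$ or $v$ has probability zero under $\pi_0$. All other entries tend to their values under $\pi_0$.

Both maximal correlations thus converge to those of (2), and $\gamma_{TS}>\gamma_{CB}$ for small $\delta$. ∎

**Proof of Lemma 1:** We may assume $\mathbb Eh=0$. Put $h_k=\mathbb E[h\mid X_{V_k}]$ and $s=\|h_1\|^2+\|h_2\|^2$. Since $2\langle h_1,h_2\rangle\le2\gamma_{CB}\|h_1\|\|h_2\|\le\gamma_{CB}\,s$, Cauchy–Schwarz gives

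$$s=\langle h,h_1+h_2\rangle\le\|h\|\sqrt{(1+\gamma_{CB})\,s}.$$

Hence $s\le(1+\gamma_{CB})\|h\|^2$. The right side of the lemma equals $2\|h\|^2-s$. ∎

**Proof of Theorem 2:** Choose centred $f(X_{W_1})$ and $g(X_{W_2})$ with variance 1 and correlation $\gamma_{TS}$. Given $X_{V_k}$, the remaining variables are independent, and $f$ and $g$ depend on disjoint sets of them. Therefore

$$\mathbb E\,var(f+g\mid X_{V_k})=\mathbb E\,var(f-g\mid X_{V_k})\le var(f-g)=2(1-\gamma_{TS}).$$

Since $var(f+g)=2(1+\gamma_{TS})$, Lemma 1 gives $(1-\gamma_{CB})(1+\gamma_{TS})\le2(1-\gamma_{TS})$. That is,

$$\tau_{CB}\ge\frac{1+\gamma_{TS}}{2(1-\gamma_{TS})}=\tau_{TS}-\frac12 .$$

For sharpness, put $q=\sqrt{1+2w}$. By Theorem 1, the model (2) satisfies

$$\liminf_{M\to\infty}\,(\tau_{TS}-\tau_{CB})\ge\frac q{q-1}-\frac{1+w}w=\frac1{1+q},$$

which tends to $\frac12$ as $w\to0$. ∎

**Proof of Theorem 3:** Let $R_Sh=\mathbb E[h\mid X_{\mathcal V\setminus S}]$. This orthogonal projection is the operator that redraws the nodes in $S$. "Increasing" will mean nondecreasing in every coordinate. We first show that, for increasing $f$ and $g$,

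$$R_Sg\text{ is increasing}\qquad\text{and}\qquad\langle f,R_Sg\rangle\le\langle f,g\rangle.\tag{6}$$

Recall Chebyshev's inequality: increasing functions of one totally ordered variable have nonnegative covariance. Take $S=\{i\}$ and $x\le x'$. By (3), the ratio $\pi(a\mid x'_{-i})/\pi(a\mid x_{-i})$ is increasing in $a$. Chebyshev's inequality then gives

$$R_{\{i\}}g(x)\le\sum_a\pi(a\mid x'_{-i})\,g(a,x_{-i})\le R_{\{i\}}g(x').$$

It also gives $\langle f,g\rangle-\langle f,R_{\{i\}}g\rangle=\mathbb E\,cov(f,g\mid X_{-i})\ge0$. Both properties in (6) pass to products and limits of operators. They hold for every $S$ because $R_S=\lim_m(\prod_{i\in S}R_{\{i\}})^m$, by convergence of the Gibbs sampler for a positive finite distribution.

It follows that, for increasing $h$, *deleting a factor from $\langle h,R_{S_1}\cdots R_{S_m}h\rangle$ cannot decrease it.* To see this, move the preceding factors to the left side of the inner product and apply (6).

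Now put

$$A=W_1\cap V_1,\quad B=W_1\cap V_2,\quad C=W_2\cap V_2,\quad D=W_2\cap V_1 .$$

The tower property gives $R_{W_1}=R_AR_{W_1}R_B$ and $R_{W_2}=R_CR_{W_2}R_D$. Conditional independence gives $R_BR_C=R_{V_2}$ and $R_DR_A=R_{V_1}$. Let $T=R_{W_1}R_{W_2}$. Deleting the middle factors, we obtain for centred increasing $h$

$$\begin{aligned}\langle h,T^nh\rangle&\le\langle h,(R_AR_BR_CR_D)^nh\rangle\\&=\langle h,R_A(R_{V_2}R_{V_1})^{n-1}R_{V_2}R_Dh\rangle\le\gamma_{CB}^{2n-2}\|h\|^2 .\end{aligned}$$

The last step holds because each of the $2n-2$ bracketed factors conditions a centred function of one colour class on the other class.

On centred functions of $X_{W_2}$, the operator $T$ is self-adjoint and $\langle h,Th\rangle=\|\mathbb E[h\mid X_{W_1}]\|^2$. It is therefore positive semidefinite there, with top eigenvalue $\gamma_{TS}^2$. The centred indicators of the events $\{X_{W_2}\ge u\}$ are increasing and span this space. So one of them, $h$, has inner product $c\ne0$ with a unit top eigenvector. Then

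$$c^2\gamma_{TS}^{2n}\le\langle h,T^nh\rangle\le\gamma_{CB}^{2n-2}\|h\|^2 .$$

Take $2n$-th roots and let $n\to\infty$. ∎

**Proof of Theorem 4:** Let $H$ denote entropy. By the chain rule, and because conditioning reduces entropy, every set $S$ of nodes satisfies

$$H(X_S\mid X_{\mathcal V\setminus S})\ge\sum_{i\in S}H(X_i\mid X_{-i}).$$

Conditional independence gives equality for $S=V_1$ and $S=V_2$. Hence

$$\begin{aligned}I(X_{W_1};X_{W_2})&=H(X)-H(X_{W_1}\mid X_{W_2})-H(X_{W_2}\mid X_{W_1})\\&\le H(X)-\sum_{i\in\mathcal V}H(X_i\mid X_{-i})=I(X_{V_1};X_{V_2}).\qquad∎\end{aligned}$$

## References

Blanca, A., Caputo, P., Sinclair, A. and Vigoda, E. (2017). Spatial mixing and non-local Markov chains, arXiv:1708.01513.

Fill, J. A. and Kahn, J. (2013). Comparison inequalities and fastest-mixing Markov chains, *Annals of Applied Probability* **23**(5): 1778–1816.

Hamze, F. and de Freitas, N. (2004). From fields to trees, *Uncertainty in Artificial Intelligence*. Posted in 2012 as arXiv:1207.4149.

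Holroyd, A. E. (2011). Some circumstances where extra updates can delay mixing, arXiv:1101.4690.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes, *Biometrika* **81**(1): 27–40.

Mak, X. and Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants, arXiv:2601.06745.

Peres, Y. and Winkler, P. (2013). Can extra updates delay mixing?, *Communications in Mathematical Physics* **323**: 1007–1016. arXiv:1112.0603.

Qin, Q. and Jones, G. L. (2022). Convergence rates of two-component MCMC samplers, *Bernoulli* **28**(2): 859–885. arXiv:2006.14801.

Roberts, G. O. and Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler, *Journal of the Royal Statistical Society B* **59**(2): 291–317.

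Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables, *SIAM Journal on Applied Mathematics* **28**(1): 100–113.
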